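\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BigO}{\mathcal{O}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\coNPpoly}{\mathsf{coNP/poly}}
\DeclareMathOperator*{\EE}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Small Coresets for Support Vector Machines Are Hard to Find}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

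\begin{abstract}
A coreset for a Support Vector Machine (SVM) is a weighted subset of the $n$ training points that approximates the objective for every classifier. Some data sets have no small coreset. We ask whether an efficient algorithm can find a small coreset whenever one exists, and show that it cannot even reduce the data by a constant fraction. For every $\eta>0$ there is a $c>0$ such that, unless $\NP=\RP$, no polynomial-time algorithm can discard more than $n^{1-c}$ points, even if it is promised that $n^{\eta}$ points approximate the objective within $1\pm n^{-c}$ and is itself allowed to err by a factor $n^{c}$. The same holds for logistic regression. A second construction, with normalized and centered data and regularization parameter $1$, rules out synthetic points and arbitrary sketches of $n^{1-\eta}$ bits unless $\NP\subseteq\coNPpoly$. On the positive side, whenever a coreset of size $m$ exists in dimension $d$, we find in polynomial time $\BigO(md\log 2m)$ weighted points that approximate the objective within a factor $\BigO(m^2)$. This factor cannot be reduced to $m^{1-\eta}$ unless $\NP=\RP$.
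\end{abstract}

\section{Introduction}
\label{sec:intro}

Coresets are meant to exploit redundancy. If a few weighted points can stand in for a large training set, we would like to find them and discard the rest. Baykal, Liebenwein and Schwarting \cite{BLS} pursued this goal for SVMs, and obtained coresets of size polylogarithmic in the number of points $n$ and polynomial in the dimension $d$. Their guarantee covers only classifiers with small norm and large hinge loss, and they left the relaxation of this assumption to future work. Some assumption is unavoidable, because there are data sets in which every point is needed. The weakest one possible is that \emph{the given data set has a small coreset}. An efficient algorithm that needed nothing more would subsume every size bound proved under a special assumption.

We show that, under standard complexity assumptions, no such algorithm exists. It is $\NP$-hard to tell data sets in which almost every point can be discarded from data sets in which almost none can. Even when a tiny coreset is promised, no efficient algorithm can discard one percent of the points (Theorem~\ref{thm:main}). Allowing summaries other than subsets does not give sublinear size $n^{1-\eta}$ either (Theorem~\ref{thm:second}). The obstruction disappears once the permitted error is a large enough polynomial in the size $m$ of the best coreset. A convex reweighting step followed by importance sampling then finds about $md$ points (Theorem~\ref{thm:algorithm}).

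\section{Related Work}
\label{sec:related}

Most coresets for classification come from sensitivity sampling \cite{LS,FL,BFL}. Tukan et al.~\cite{TBFR} extended \cite{BLS} with data-dependent bounds on the sensitivities. Munteanu et al.~\cite{MSSW} and Mai et al.~\cite{MMR} bound the size through a measure of how far the data are from separable. Curtin et al.~\cite{CIMPS} bound it through the strength of the regularizer, and Alishahi et al.~\cite{AMOP} recently determined the optimal dimension-free sampling bounds. Each of these results gives a sufficient condition for a small coreset.

The known lower bounds \cite{MSSW,TJF,CIMPS,MMR,ABLMW,AMOP} are information-theoretic. They exhibit inputs on which small coresets, samples or sketches fail, and do not address the difficulty of finding a coreset that exists. For example, Tolochinsky et al.~\cite{TJF} observe that no point can be dropped if all sensitivities equal $1$. Our construction shows that this argument is not robust: almost all sensitivities can tend to $1$ while $2d$ points suffice.

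Approximating the smallest summary of a given input has been studied for convex hulls, with positive results by Clarkson \cite{Clarkson} and by Blum et al.~\cite{BHR}. The covering program in our algorithm is in the spirit of that work. On the negative side, Schwiegelshohn and Sheikh-Omar \cite{SS} show that checking a proposed $k$-means coreset is hard, and Ghazi et al.~\cite{Ghazi} give cryptographic lower bounds for differentially private $k$-means coresets. We know of no earlier inapproximability result for the size of a classification coreset.

Our proofs borrow several standard ideas. Independent sets are encoded as simultaneously satisfiable linear inequalities, as by Amaldi and Kann \cite{AK}. Hashing preserves the largest entry of a nonnegative vector, as in the Count-Min sketch \cite{CM}. Satisfying assignments are recovered by self-reduction, as in the theory of selective sets \cite{Selman}. The main new step is to use hashing to replace many points of sensitivity close to $1$ by a few proxy points, and then to make it hard to tell which proxies may safely be given a large weight.

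\section{Problem Definition}
\label{sec:problem}

Write $z_+=\max\{0,z\}$. The input is a multiset $\PP$ of $n$ labeled points $p_i=(x_i,y_i)\in\Reals^d\times\{-1,1\}$ and a parameter $C>0$, all rational.

\subsection{Soft-margin SVM}

Let $\psi(z)=(1+z)_+$. Following \cite{BLS}, the contribution of a point and the objective are
\[
\tilde f_i(w)=\frac{\|w\|_2^2}{n}+h_i(w),\quad\text{where } h_i(w)=C\psi(-y_iw^Tx_i),
\qquad f(w)=\sum_{i\in[n]}\tilde f_i(w).
\]
Section~\ref{sec:first} uses only the following properties of the loss, which the logistic loss $\psi(z)=\ln(1+e^z)$ shares:
\begin{equation}
\label{eq:psi}
\psi\text{ is nondecreasing and $1$-Lipschitz},\quad \psi(0)\ge\tfrac12,\quad z_+\le\psi(z)\le z_++1,\quad \psi(z)\le e^z.
\end{equation}
We specify a point by its linear \emph{form} $\ell(w)=-yw^Tx$. Every linear form is realized by a point of either label.

\subsection{Coresets}

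A weighted subset is a vector $u\in\Reals_{\ge0}^n$. Its \emph{size} is the number of its nonzero entries, and its objective is $f_u=\sum_i u_i\tilde f_i$.

\begin{definition}[Coreset and Distortion]
A weighted subset $u$ is an \emph{$\eps$-coreset} if $|f_u(w)-f(w)|\le\eps f(w)$ for all $w\in\Reals^d$. It has \emph{distortion} at most $D$ if, after multiplying $u$ by a positive number, $f\le f_u\le Df$ on $\Reals^d$. We write $m(\PP)$ for the smallest size of a weighted subset of distortion at most $2$.
\end{definition}

Every $\frac13$-coreset has distortion at most $2$. In proofs we always scale $u$ so that $f\le f_u\le Df$. The query $w=0$ then gives
\begin{equation}
\label{eq:mass}
n\le\textstyle\sum_i u_i\le Dn.
\end{equation}
Dividing every $x_i$ by $K$ and multiplying $C$ by $K^2$ replaces each $f_u(w)$ by $K^2f_u(w/K)$. This \emph{rescaling} preserves coresets and distortion, so the data can always be moved into the unit ball.

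\begin{definition}[Sensitivity]
The sensitivity of $p_i$ is $s_i=\sup_w h_i(w)/f(w)\in[1/n,1]$.
\end{definition}

Using $\tilde f_i$ in the numerator, as \cite{BLS} does, changes this value by at most $1/n$.

\section{Analysis}
\label{sec:analysis}

We first state the known results that we need, together with two lemmas that let us work with positive parts of linear forms on a cone. We then build the data set behind the main theorem. A simpler construction follows, which handles larger distortion and arbitrary summaries. We finish with the analysis of Algorithm~\ref{alg:main}. In the lower bounds, algorithms may be randomized and need only succeed with probability $2/3$.

\subsection{Preliminaries}

Let $\alpha(G)$ denote the independence number of a graph $G$.

\begin{theorem}[H\aa stad \cite{Hastad}, Zuckerman \cite{Zuckerman}]
\label{thm:gap}
For every $\beta\in(0,\frac12)$ there is a constant $\kappa$ with the following property. Given a CNF formula $F$ and an integer $N\ge|F|^\kappa$, one can build in time $N^{\BigO(1)}$ a graph $G$ on $N$ vertices such that $\alpha(G)\ge N^{1-\beta}$ if $F$ is satisfiable and $\alpha(G)\le N^\beta$ otherwise.
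\end{theorem}

In the sources, the reduction chooses the number of vertices. To prescribe it, run the reduction with $\beta/2$, take the largest lexicographic power with at most $N$ vertices, and pad with vertices adjacent to all others. The power multiplies independence numbers and the padding does not change them. We call a graph of the first kind \emph{high} and one of the second kind \emph{low}.

\begin{theorem}[Valiant and Vazirani \cite{VV}]
\label{thm:vv}
There is a randomized polynomial-time map on CNF formulas that preserves unsatisfiability, and that sends a satisfiable formula in $\nu$ variables to one with exactly one satisfying assignment with probability $\Omega(1/\nu)$.
\end{theorem}

\begin{theorem}[Drucker \cite{Drucker}, in the form given by Dell \cite{Dell}]
\label{thm:or}
Let $\eta>0$ and let $A$ be any language. Suppose a randomized polynomial-time algorithm maps every set of $J$ formulas of a common length $k$ to a string of length $J^{1-\eta}k^{\BigO(1)}$. Suppose that, with probability at least $2/3$, the string is outside $A$ if no formula is satisfiable and inside $A$ if exactly one is. Then $\NP\subseteq\coNPpoly$.
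\end{theorem}

\begin{theorem}[Sensitivity Sampling \cite{FL,BFL}]
\label{thm:sampling}
Let $g_1,\dots,g_n$ be nonnegative functions with sum $g$. Suppose $g_j\le\theta_jg$ with $\theta_j>0$ and $\Theta=\sum_j\theta_j\ge2$. Let $\Delta$ bound the VC dimension of the sets $\{j:g_j(w)\ge\tau\theta_j\}$, as $w$ and $\tau\ge0$ vary. Draw $k\ge c_0\Theta(\Delta\log\Theta+\log(1/\delta))$ independent indices with probabilities $\theta_j/\Theta$, where $c_0$ is an absolute constant, and give each draw of $j$ the weight $\Theta/(k\theta_j)$. With probability at least $1-\delta$, the weighted sum lies between $g/2$ and $3g/2$ everywhere.
\end{theorem}

Let $\mathcal G$ be a finite set of linear forms, let $\Gamma=\{w:g(w)\le0\ \forall g\in\mathcal G\}$, and let $V(w)=\sum_{g\in\mathcal G}g(w)_+$. We call $\mathcal G$ \emph{repairable} if every $w$ is within $\ell_\infty$ distance $V(w)$ of $\Gamma$. A \emph{wall} of strength $L$ for $g$ is either one point with form $Lg$ or $L$ points with form $g$. In both cases the losses $\psi$ of its points sum to at least $Lg(w)_+$, and one weighted point represents it exactly.

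\begin{lemma}[Walls]
\label{lem:walls}
Let $(\ell_i)_{i\in I}$ be forms whose coefficient vectors have $\ell_1$ norm at most $K$. For weights $u_i\ge0$ put $\LL=\sum_{i\in I}\psi(\ell_i)$ and $\LL_u=\sum_{i\in I}u_i\psi(\ell_i)$. Suppose that $\mathcal G$ is repairable and that $|\LL_u-\LL|\le\eps\LL$ on $\Gamma$, where $\eps\le1$. Add a wall of strength $L\ge4K|I|/\eps$ for each $g\in\mathcal G$. Then $u$, together with one weighted point per wall, is an $\eps$-coreset of the resulting data set for every $C>0$.
\end{lemma}
\begin{proof}
The query $0\in\Gamma$ gives $\big|\sum_{i\in I}u_i-|I|\big|\le\eps|I|$. So the regularizer is reproduced within $1\pm\eps$, and $\LL$ and $\LL_u$ are Lipschitz in $\ell_\infty$ with constants $K|I|$ and $2K|I|$. Given $w$, take $w'\in\Gamma$ within distance $V(w)$. Then
\[
|\LL_u(w)-\LL(w)|\le\eps\LL(w')+3K|I|V(w)\le\eps\LL(w)+4K|I|V(w)\le\eps\big(\LL(w)+LV(w)\big).
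\]
The walls cause no error, and their losses sum to at least $LV(w)$.
\end{proof}

For a data set with forms $\ell_1,\dots,\ell_n$, put $H=\sum_i(\ell_i)_+$ and $H_u=\sum_iu_i(\ell_i)_+$.

\begin{lemma}[Large Queries]
\label{lem:large}
Let $\Lambda=2n^3$ and $C\ge d\Lambda^2$. If $f\le f_u\le Df$ with $D\le n$, then for all $w\in[-1,1]^d$,
\[
H(w)-1/n\le H_u(w)\le DH(w)+1/n.
\]
\end{lemma}
\begin{proof}
Let $\xi=(n+1)/\Lambda$. By \eqref{eq:psi}, $f(\Lambda w)/(C\Lambda)$ lies in $H(w)+[0,\xi]$. By \eqref{eq:psi} and \eqref{eq:mass}, $f_u(\Lambda w)/(C\Lambda)$ lies in $H_u(w)+[0,D\xi]$. Both claims follow, since $D\xi\le1/n$.
\end{proof}

\subsection{Hardness of Discarding Points}
\label{sec:first}

Almost all points of our data set are \emph{core} points, each of which accounts for nearly the whole objective at some query. A few \emph{proxy} points have negligible loss, but imitate all core points at once when given large weights. The proxies come in two sides, tied to two graphs $G_0$ and $G_1$. A large independent set in $G_b$ yields a query that exposes any large weight on side $b$.

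\paragraph{Parameters.}
Fix an integer $r\ge3$. Constants in this subsection may depend on $r$. Let $R$ be a sufficiently large integer and $Q\in[R^4,2R^4]$ a prime, and set
\[
B=Q^{2r},\qquad N=B^4,\qquad q=B^{12}=Q^{24r},\qquad \zeta=B^{-8},\qquad M=R^2q^{r-1}.
\]
Identify $[q]$ with the polynomials of degree less than $24r$ over $\FF_Q$, and write $i(h)$ for the value of the polynomial $i$ at $h\in\FF_Q$. Let $G_0,G_1$ be graphs on the vertex set $\ZZ_N$, each of which is high or low for $\beta=1/4$. That is, $\alpha(G_b)\ge B^3$ or $\alpha(G_b)\le B$.

\paragraph{Queries.}
The coordinates of $w$ are $t$, the numbers $\pi_{l,i}$ for $l\in[r]$ and $i\in[q]$, and the numbers $\sigma_{b,j}$ and $z_{b,j,v}$ for $b\in\{0,1\}$ and $j,v\in\ZZ_N$. The cone $\Gamma$ is given by
\begin{gather*}
\pi_{l,i}\ge0,\qquad \sum_i\pi_{l,i}\le t,\qquad 0\le z_{b,j,v}\le\sigma_{b,j},\qquad \sum_vz_{b,j,v}\le B^3\sigma_{b,j},\\
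z_{b,j,v}+z_{b,j,v'}\le\sigma_{b,j}\quad\text{for every edge $vv'$ of $G_b$}.
\end{gather*}
This system is repairable: replace all $\pi$ and $z$ coordinates by their positive parts, and add $V(w)$ to $t$ and to every $\sigma_{b,j}$. For $\ii\in[q]^r$, $h\in\FF_Q$, $\kk\in\FF_Q^r$ and $a\in\ZZ_N$, define the linear forms
\begin{gather*}
\sigma=\sum_{b,j}\sigma_{b,j},\qquad \lambda_{b,a}=\sum_jz_{b,j,a-j},\qquad \rho=-(r-\tfrac12)t-\sigma,\qquad \varphi=\frac tR+\frac\sigma{B^2},\\
\ell_\ii=\rho+\sum_l\pi_{l,i_l},\qquad \pi^h_{l,k}=\sum_{i:\,i(h)=k}\pi_{l,i},\qquad \ell^h_\kk=\rho+\sum_l\pi^h_{l,k_l}.
\end{gather*}
On $\Gamma$ we have $t\ge0$, $0\le\lambda_{b,a}\le\sigma$, and $\ell_\ii,\ell^h_\kk\le t/2-\sigma$.

\paragraph{Points.}
The data set $\PP(G_0,G_1)$ consists of
\begin{itemize}
\item $q^r$ \emph{core} points, with forms $\ell_\ii$;
\item for each side $b$, the $NQ^{r+1}\le B^5$ \emph{proxies}, with forms $\zeta(\ell^h_\kk+2\lambda_{b,a})$ indexed by $(h,\kk,a)$;
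\item one \emph{bulk} point, with form $\rho$;
\item $M$ \emph{floor} points, each with form $\varphi/M$;
\item a one-point wall of strength $L=4K|I|R$ for each inequality defining $\Gamma$.
\end{itemize}
Here $I$ indexes the points of the first four kinds, and $K=2d$ bounds the $\ell_1$ norms of their forms. We set $C=d(2n^3)^2$, as Lemma~\ref{lem:large} requires. Since $N^3=q$, there are at most $(r+1+o(1))q$ walls, and
\begin{equation}
\label{eq:sizes}
d=(r+o(1))q,\qquad n=q^r+\BigO(R^2q^{r-1}),\qquad R=\Theta\big(n^{1/(96r^2)}\big).
\end{equation}

Define
\[
\Phi=\sum_\ii(\ell_\ii)_+,\qquad \Psi_b=\EE_{h,a}\sum_\kk(\ell^h_\kk+2\lambda_{b,a})_+,
\]
where $h$ and $a$ are uniform. The key fact is that the short sum $\Psi_b$ imitates the long sum $\Phi$.

\begin{lemma}[Proxies]
\label{lem:proxy}
If $G_b$ is low, then $0\le\Psi_b-\Phi\le\BigO(1/R)\,\varphi$ on $\Gamma$.
\end{lemma}
\begin{proof}
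Let $\Phi_h=\sum_\kk(\ell^h_\kk)_+$. We compare both $\Phi$ and $\Psi_b$ with $\EE_h\Phi_h$.

If $\ell_\ii>0$, then $\pi_{l,i_l}>t/2$ for every $l$, and this determines $\ii$. The same holds for the forms $\ell^h_\kk$ with $h$ fixed. Hence
\[
\Phi=\Big(\rho+\sum_l\max_i\pi_{l,i}\Big)_+,\qquad \Phi_h=\Big(\rho+\sum_l\max_k\pi^h_{l,k}\Big)_+ .
\]
Fix $l$, and put $\mu=\max_i\pi_{l,i}$ and $\mu_h=\max_k\pi^h_{l,k}\ge\mu$. Let $X_h$ be the sum of $\pi_{l,i}\pi_{l,i'}$ over the ordered pairs $i\ne i'$ with $i(h)=i'(h)$. Expanding the square of the largest bucket gives $\mu_h^2\le\mu\mu_h+X_h$, so $(\mu_h-\mu)^2\le X_h$. Distinct polynomials agree at fewer than $24r$ points, so $\EE_hX_h\le24rt^2/Q$. Therefore
\begin{equation}
\label{eq:hash}
0\le\EE_h\Phi_h-\Phi\le rt\sqrt{24r/Q}=\BigO(t/R^2).
\end{equation}

If $\sigma=0$, then all $\lambda_{b,a}$ vanish and $\Psi_b=\EE_h\Phi_h$. Suppose $\sigma>0$. For $\ell\le t/2-\sigma$ and $\lambda\ge0$ we claim that
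\begin{equation}
\label{eq:shift}
0\le(\ell+2\lambda)_+-\ell_+\le(2\lambda-\sigma)_++2t\lambda/\sigma.
\end{equation}
If $\sigma\le t$, the difference is at most $2\lambda\le2t\lambda/\sigma$. If $\sigma>t$ and $\lambda\le\sigma/4$, then $\ell+2\lambda<0$ and the difference is zero. If $\lambda>\sigma/4$, the difference is at most $(2\lambda-\sigma)_++t/2$, and $t/2\le2t\lambda/\sigma$. This proves \eqref{eq:shift}.

For each $j$, the vertices $v$ with $2z_{b,j,v}>\sigma_{b,j}$ form an independent set of $G_b$. Thus
\[
\sum_a(2\lambda_{b,a}-\sigma)_+\le\sum_{j,v}(2z_{b,j,v}-\sigma_{b,j})_+\le\alpha(G_b)\,\sigma\le B\sigma .
\]
Also $\sum_a\lambda_{b,a}\le B^3\sigma$. Now average \eqref{eq:shift} over $h$ and the $B^4$ values of $a$, and sum over the $Q^r=\sqrt B$ values of $\kk$. This gives
\[
0\le\Psi_b-\EE_h\Phi_h\le\sqrt B\,\big(\sigma/B^3+2t/B\big).
\]
Since $\sqrt B\ge R^2$, the right side is $\BigO(\varphi/R)$. Adding \eqref{eq:hash} completes the proof.
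\end{proof}

\begin{lemma}[A Small Coreset]
\label{lem:small}
If at least one of $G_0,G_1$ is low, then $\PP(G_0,G_1)$ has an $\BigO(1/R)$-coreset of size at most $2d$.
\end{lemma}
\begin{proof}
Let $G_b$ be low. Give weight $M$ to one floor point, weight $q^r+1$ to the bulk point, and weight $1/(\zeta NQ)$ to each proxy of side $b$. Together with the walls, these are at most $(r+1+o(1))q\le2d$ points. By Lemma~\ref{lem:walls} it suffices to bound the error on $\Gamma$. We have $\LL-\LL_u=E_1+E_2-E_3-(\Psi_b-\Phi)$, where
\[
E_1=\sum_\ii\psi(\ell_\ii)-q^r\psi(\rho)-\Phi,\qquad
E_3=\frac1\zeta\EE_{h,a}\sum_\kk\psi\big(\zeta(\ell^h_\kk+2\lambda_{b,a})\big)-\Psi_b,
\]
and $E_2$ is the unweighted sum of $\psi$ over all proxies.

By \eqref{eq:psi}, $0\le E_3\le Q^r/\zeta\le B^9$. Every proxy form is at most $\zeta(t+\sigma)$, so
\[
0\le E_2\le2B^5\big(1+\zeta(t+\sigma)\big)\le2B^5+2\varphi/B .
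\]

We claim that $|E_1|\le rq^{r-1}\ln q$. The numbers $\ell_\ii-\rho$ are nonnegative, and their mean is at most $rt/q$. If $t\le\ln q$, then both $\sum_\ii(\psi(\ell_\ii)-\psi(\rho))$ and $\Phi$ lie in $[0,rtq^{r-1}]$, which gives the claim. Suppose $t>\ln q$. By Markov's inequality, all but at most $2q^{r-1}$ tuples satisfy $\ell_\ii\le\rho+rt/2\le-t$, and for these $\psi(\ell_\ii)\le1/q$. Hence $\sum_\ii\psi(\ell_\ii)-\Phi\in[0,3q^{r-1}]$. Also $q^r\psi(\rho)\in[0,q^{r-1}]$, and the claim follows.

Since $\ln q=\BigO(\log R)$, these bounds and Lemma~\ref{lem:proxy} give $|\LL-\LL_u|=\BigO(1/R)(M+\varphi)$. The floor points alone give $\LL\ge M\psi(\varphi/M)\ge\max\{M/2,\varphi\}$.
\end{proof}

For a weighted subset $u$, let $W_b$ be $\zeta$ times the total weight of the proxies of side $b$.

\begin{lemma}[Forced Weights]
\label{lem:forced}
Suppose $f\le f_u\le Df$ with $D\le R/100$.
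\begin{enumerate}
\item[(i)] If some core point has weight zero, then $W_0+W_1\ge0.9$.
\item[(ii)] If $G_b$ is high, then $W_b\le0.1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:large} to vectors in $\Gamma$, where the walls and the bulk point contribute nothing to $H$ or $H_u$. Coordinates that are not mentioned are zero.

(i) At $t=1$, only the floor points have positive forms, and $H=1/R$. So they contribute at most $D/R+1/n\le1/50$ to $H_u$. Let $\ii$ have weight zero, and let $w^\ii$ be given by $t=1$ and $\pi_{l,i_l}=1$ for all $l$. At $w^\ii$ the floor forms are unchanged, $\ell_\ii=1/2$, all other core forms are negative, and every proxy form is at most $\zeta/2$. Therefore
\[
1/2-1/n\le H_u(w^\ii)\le1/50+(W_0+W_1)/2.
\]

(ii) Let $Z$ be an independent set of $G_b$ of size $B^3$. For $j\in\ZZ_N$, set $\sigma_{b,j}=1$ and $z_{b,j,v}=1$ for $v\in Z$. This vector lies in $\Gamma$. All core forms equal $-1$. A proxy form equals $\zeta$ if the proxy is on side $b$ and has $a\in Z+j$, and equals $-\zeta$ otherwise. So $H\le B^{-2}+B^5\zeta\le2B^{-2}$. Every $a$ lies in $Z+j$ for a $1/B$ fraction of the shifts $j$, so some shift has $H_u\ge W_b/B$. Hence $W_b\le2D/B+B/n\le0.1$.
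\end{proof}

\begin{theorem}[Hardness of Discarding Points]
\label{thm:main}
Let $r\ge3$ be an integer and $c=1/(100r^2)$. Consider the hinge loss or the logistic loss, on data sets of $n$ points in the unit ball of dimension $d=\Theta(n^{1/r})$, with $C=n^{\BigO(1)}$. Call such a set \emph{redundant} if it has an $n^{-c}$-coreset of size at most $2d$.
\begin{enumerate}
\item[(a)] It is $\NP$-hard to distinguish redundant data sets from those in which every weighted subset of distortion at most $n^c$ has size at least $n-n^{1-c}$.
\item[(b)] Unless $\NP=\RP$, no polynomial-time algorithm returns, for every redundant data set, a weighted subset of distortion at most $n^c$ and size less than $n-n^{1-c}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given a formula $F$, choose $R=|F|^{\BigO(1)}$ large enough for Theorem~\ref{thm:gap} with $\beta=1/4$ and $N=B^4$. The set $\PP(G_0,G_1)$ can be built and rescaled into the unit ball in polynomial time. By \eqref{eq:sizes}, for large $R$ the error in Lemma~\ref{lem:small} is at most $n^{-c}$, and we have $n^c\le R/100$ and $q^r\ge n-n^{1-c}$.

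(a) Let $G_0=G_1$ be the graph of $F$. If $F$ is unsatisfiable, the data set is redundant by Lemma~\ref{lem:small}. If $F$ is satisfiable, Lemma~\ref{lem:forced} shows that every core point must have positive weight.

(b) Suppose $F$ has exactly one satisfying assignment. Let $G_b$ be the graph of $F$ with its first variable set to $b$. One graph is high and the other is low, so the data set is redundant. A successful run of the algorithm omits a core point. By Lemma~\ref{lem:forced}, the high side then has $W_b\le0.1$ and the low side has $W_{1-b}\ge0.8$. So the side with less total weight gives the value of the first variable, and this comparison does not depend on the scaling of $u$. Take a majority over repeated runs, substitute the value, and continue with the next variable. Finally, check the assignment found. Together with Theorem~\ref{thm:vv}, this puts SAT in $\RP$.
\end{proof}

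Part (b) needs its own argument because a proposed coreset may be hard to check. It applies even to algorithms that return nonsense on data sets that are not redundant.

\subsection{Larger Distortion and Arbitrary Summaries}
\label{sec:second}

From now on $\psi$ is the hinge loss. In our second construction many blocks of points can be dropped, and at most one block must be kept. Call a data set \emph{standard} if $\|x_i\|_2\le1$ for all $i$, $\sum_ix_i=0$, and $C=1$. The first two conditions are the assumptions that \cite{BLS} places on the data.

\begin{lemma}[A Hidden Block]
\label{lem:block}
Let $1/\beta\ge4$ be an integer, $E$ a sufficiently large integer, and $N=E^{1/\beta}$. Take $J\le2^N$ graphs on $[N]$, at most one of them high and the rest low. In time $(JN)^{\BigO(1)}$ one can build a standard data set with $d=2N+1$ and $J\le n\le JN^{10}$, containing one block of points for each graph, with the blocks disjoint, such that:
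\begin{enumerate}
\item[(i)] It has a $(1/E)$-coreset of size at most $3d$.
\item[(ii)] If a graph is high, every weighted subset of distortion less than $N/(6E^3)$ meets its block.
\item[(iii)] There are a finite set $\mathcal T$ of queries and a number $\theta>0$, depending only on $N$ and $E$, such that $\max_{\mathcal T}f\le\theta$ if all graphs are low, and $\max_{\mathcal T}f\ge\theta N/(6E^3)$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
Index the graphs $G_j$ by distinct strings $j\in\{0,1\}^N$. The coordinates of $w$ are $t$ and $b_l,z_l$ for $l\in[N]$. The cone $\Gamma$ is given by $0\le b_l\le t$ and $0\le z_l\le t$, which is repairable as before. For $v\in[N]$ put
\[
\Pi_{j,v}=\sum_{l:\,j_l=0}b_l+\sum_{l:\,j_l=1}(t-b_l)+(t-z_v)+\sum_{v':\,vv'\in G_j}z_{v'} .
\]
Block $j$ consists of the $N$ points with forms $t-4\Pi_{j,v}$. Add one floor point with form $2E^2t$ and $4JNE$ \emph{mask} points with form $-t/2$. Let $I$ index these points, whose forms have $\ell_1$ norm at most $K=14N$. For each of the $4N$ inequalities, add a wall made of $L=4K|I|E$ identical points. There are $\BigO(JN^4)$ points in all. Put $t_0=16N$ and $C=dt_0^2$. We prove the three claims for this data set, and then make it standard.

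(i) On $\Gamma$, every $\Pi_{j,v}$ is nonnegative. Moreover $\Pi_{j,v}+\Pi_{j',v'}\ge t$ if $j\ne j'$, or if $j=j'$ and $vv'$ is an edge of $G_j$. Suppose $t\ge1$. A block point has loss at most $2t$, and has positive loss only if $\Pi_{j,v}<t/2$. So the block points with positive loss form an independent set of a single graph. The low blocks therefore have total loss at most $2Et$, which is at most $1/E$ times the loss of the floor point. If $t<1$, the blocks have total loss at most $2JN$, which is at most $1/E$ times the loss of the mask points. Drop the low blocks, merge the mask points into one weighted point, and apply Lemma~\ref{lem:walls}. The coreset has at most $5N+2\le3d$ points.

(iii) For $j\in\{0,1\}^N$ and $Z\subseteq[N]$, define $w_{j,Z}$ as follows. Set $t=t_0$. Set $b_l=t_0-1$ if $j_l=1$, and $z_l=t_0-1$ if $l\in Z$. Set all other coordinates to $1$. Let $\mathcal T$ be the set of these queries. They lie in $\Gamma$ and have squared norm at most $C$. At $w_{j,Z}$, the walls, the mask points and all blocks other than $j$ have zero loss. If all graphs are low, then
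\[
f(w_{j,Z})\le C(2+2E^2t_0+2Et_0)\le3CE^2t_0=:\theta .
\]
Now let $Z$ be an independent set of $G_j$ with $|Z|\ge N/E$. Then $\Pi_{j,v}(w_{j,Z})\le2N$ for $v\in Z$, so each of these points has loss at least $t_0/2$. Thus $f(w_{j,Z})\ge CNt_0/(2E)=\theta N/(6E^3)$.

(ii) Keep this $j$ and $Z$, and suppose that $f\le f_u\le Df$ and that $u$ vanishes on block $j$. Every point outside that block has the same loss at $w_{j,Z}$ as at $w_{j,\emptyset}$. At the latter query only the floor point has positive loss. By \eqref{eq:mass}, the regularizer contributes at most $DC$ to $f_u(w_{j,Z})$. Hence
\[
f(w_{j,Z})\le f_u(w_{j,Z})\le f_u(w_{j,\emptyset})+DC\le DC(3+2E^2t_0)\le D\theta,
\]
and so $D\ge N/(6E^3)$.

Finally, rescale by $K$. The parameter becomes the even integer $C'=K^2C=\BigO(N^5)$. Replace each point $(x,y)$ by $C'/2$ copies of $(x,y)$ and $C'/2$ copies of $(-x,-y)$, and reset the parameter to $1$. The result is standard and has $\BigO(JN^9)$ points. Its objective is that of the rescaled set, and a weight $u$ on a copy acts exactly as a weight $u/C'$ on the original. So all three claims carry over, with $\mathcal T$ multiplied by $K$ and $\theta$ by $K^2$.
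\end{proof}

A \emph{summary} of distortion $D$ is a bit string from which a fixed deterministic decoder, of any running time, computes for every rational $w$ a number in $[f(w),Df(w)]$. This covers sketches and sets of synthetic points.

\begin{theorem}[Hardness for Standard Data]
\label{thm:second}
Fix $\eps,\eta\in(0,1)$, and consider standard data sets that have an $\eps$-coreset of size at most $3d$. No polynomial-time algorithm achieves distortion $d^{1-\eta}$ on all of them
\begin{enumerate}
\item[(a)] with a weighted subset of size $n^{1-\eta}$, unless $\NP=\RP$; or
\item[(b)] with a summary of $n^{1-\eta}$ bits, unless $\NP\subseteq\coNPpoly$.
\end{enumerate}
Moreover, there is a constant $\kappa'$ such that
\begin{enumerate}
\item[(c)] no polynomial-time algorithm achieves this distortion on all those with $d\le\log^{\kappa'}n$ using a weighted subset of size $n/\log^{\kappa'}n$, unless 3-SAT in $\nu$ variables has a randomized algorithm running in time $2^{\BigO(\sqrt\nu)}$.
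\end{enumerate}
\end{theorem}
\begin{proof}
Fix an integer $1/\beta\ge4/\eta$. For formulas of a given length, choose $E$ polynomially large, so that Theorem~\ref{thm:gap} applies, $1/E\le\eps$, and $d^{1-\eta}<N/(6E^3)$.

(a) Take $J=N^{\lceil11/\eta\rceil}$, so that $n^{1-\eta}\le J/4$. Let $F$ have exactly one satisfying assignment. We maintain a list of at most $J/2$ prefixes of equal length, one of which is a prefix of that assignment. Extend each prefix by one bit in both ways, build the graphs of the restricted formulas, and pad with complete graphs to obtain $J$ graphs. Exactly one is high. Run the algorithm $\BigO(\log|F|)$ times on the data set of Lemma~\ref{lem:block}, treating any oversized output as empty. Keep the prefixes whose blocks are met in more than half of the runs. At most $J/2$ prefixes survive. By parts (i) and (ii) of the lemma, the correct one survives with probability at least $1-1/(3|F|)$. After the last variable, check the assignments on the list. With Theorem~\ref{thm:vv}, this puts SAT in $\RP$.

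(b) Given $J$ distinct formulas of length $k$, take $N\ge k$, so that $J\le2^N$. Build the data set of Lemma~\ref{lem:block}, and output its summary together with $N$. The output has $J^{1-\eta}k^{\BigO(1)}$ bits. Let $A$ consist of the outputs whose decoded value is at least $\theta N/(6E^3)$ at some query in $\mathcal T$. By parts (i) and (iii) of the lemma, the hypotheses of Theorem~\ref{thm:or} hold.

(c) Repeat the proof of (a) with $J=2^{\lceil\sqrt\nu\rceil}$. Here $N=\nu^{\BigO(1)}$ and $\log_2 n\ge\sqrt\nu$. For a large enough constant $\kappa'$, we thus have $d\le\log^{\kappa'}n$ and $n/\log^{\kappa'}n\le J/4$. The total running time is $(JN)^{\BigO(1)}=2^{\BigO(\sqrt\nu)}$.
\end{proof}

Part (c) concerns the regime that \cite{BLS} aims for. A coreset of polylogarithmic size exists, yet an efficient algorithm can shrink the data only by a polylogarithmic factor.

\subsection{Upper Bound by Reweighting}
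\label{sec:upper}

Let $\gamma_i$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ that is at least $s_i$. Then $1/n\le s_i\le\gamma_i<2s_i$. We look for weights $v$ that minimize a bound on the total sensitivity, while the sensitivity of each point per unit of weight stays at most $\gamma_i$:
\begin{equation}
\label{eq:program}
\begin{aligned}
\text{minimize}\quad & T(v)=\textstyle\sum_j\gamma_jv_j\\
\text{subject to}\quad & v\ge0,\quad\textstyle\sum_jv_j\ge n,\quad h_i(w)\le\gamma_if_v(w)\quad\forall i\in[n],\ w\in\Reals^d .
\end{aligned}
\end{equation}
Let $T^*$ be the optimum. The all-ones vector is feasible and $\gamma_j\in[1/n,1]$, so $1\le T^*\le n$.

\begin{lemma}[Reweighting]
\label{lem:reweight}
Let $m=m(\PP)$. Then $T^*\le4m$, and every feasible $v$ satisfies
\[
\tilde f_i\le2\gamma_if_v\quad\forall i\in[n],\qquad \frac{f}{8m}\le f_v\le2T(v)f .
\]
\end{lemma}
\begin{proof}
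Since $\sum_jv_j\ge n$ and $\gamma_i\ge1/n$, we have $\|w\|_2^2/n\le\gamma_if_v(w)$. Adding the constraint on $h_i$ gives the first inequality. For the all-ones vector it reads $\tilde f_j\le2\gamma_jf$, and summing with weights $v_j$ gives $f_v\le2T(v)f$.

Let $u^*$ have size $m$ and satisfy $f\le f_{u^*}\le2f$. It is feasible, by \eqref{eq:mass} and $h_i\le\gamma_if\le\gamma_if_{u^*}$. From $u_j^*h_j\le2f$ we get $u^*_js_j\le2$, so $T^*\le T(u^*)\le4m$. Finally,
\[
f\le\sum_ju^*_j\tilde f_j\le2T(u^*)f_v\le8mf_v.\qedhere
\]
\end{proof}

\begin{lemma}[Running Time]
\label{lem:time}
The numbers $\gamma_i$, and a feasible $v$ with $T(v)\le4T^*$, can be computed in polynomial time.
\end{lemma}
\begin{proof}
Let $\gamma>0$ and $v\ge0$ be rational, with $\sum_jv_j\ge n$. Since $f_v\ge0$, we have $h_i\le\gamma f_v$ everywhere if and only if
\[
\min_w\ \big[\gamma f_v(w)-C(1-y_iw^Tx_i)\big]\ge0 .
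\]
With slack variables this is a convex quadratic program, and a rational minimizer can be found exactly in polynomial time \cite{KTK}. So $\BigO(\log n)$ such tests determine each $\gamma_i$. The tests also give a separation oracle for \eqref{eq:program}, because the constraint for a fixed pair $(i,w)$ is linear in $v$.

Increasing the coordinates of $v$ preserves feasibility. So for $\tau\ge T^*+1$, the feasible vectors with $T(v)\le\tau$ contain a cube of side $1/n$, and they lie in $[0,n\tau]^n$. The ellipsoid method \cite{GLS} then finds one in polynomial time. Trying $\tau=2,4,8,\dots$ succeeds at some $\tau\le2(T^*+1)\le4T^*$.
\end{proof}

\begin{theorem}[Bicriteria Approximation]
\label{thm:algorithm}
For every data set $\PP$, every $C>0$ and every $\delta\in(0,1)$, Algorithm~\ref{alg:main} runs in polynomial time. With $m=m(\PP)$, it returns a weighted subset of size
\[
\BigO\big(m(d\log2m+\log(1/\delta))\big)
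\]
whose distortion is at most $768m^2$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:reweight} and~\ref{lem:time}, $T(v)\le16m$, and so $f/(8m)\le f_v\le32mf$. Apply Theorem~\ref{thm:sampling} to the functions $g_j=v_j\tilde f_j$ with $v_j>0$. By Lemma~\ref{lem:reweight} we may take $\theta_j=2\gamma_jv_j$, so that $\Theta=2T(v)\in[2,32m]$. Each set $\{j:\tilde f_j(w)\ge2\tau\gamma_j\}$ is cut out by a union of two halfspaces applied to the vectors $(y_jx_j,\gamma_j)\in\Reals^{d+1}$. Hence $\Delta=\BigO(d)$. With probability at least $1-\delta$ the output satisfies $f_v/2\le f_u\le3f_v/2$, and then its distortion is at most $3\cdot8m\cdot32m$.
\end{proof}

\section{Method}
\label{sec:method}

\begin{algorithm}[ht]
\caption{\textsc{ReweightAndSample}$(\PP,C,\delta)$}
\label{alg:main}
\KwIn{Training points $\PP$, regularization parameter $C$, failure probability $\delta$.}
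\KwOut{A weighted subset $u$ with the guarantees of Theorem~\ref{thm:algorithm}.}
\For{$i\in[n]$}{
  $\gamma_i\gets$ the smallest $\gamma\in\{1,\frac12,\frac14,\dots\}$ such that $h_i\le\gamma f$ on $\Reals^d$\label{line:sens}\;
}
$v\gets$ a feasible solution of \eqref{eq:program} with $T(v)\le4T^*$\label{line:program}\;
$k\gets\lceil c_1T(v)\,(d\log(2T(v))+\log(1/\delta))\rceil$, for a large absolute constant $c_1$\;
$(K_1,\dots,K_n)\sim\mathrm{Multinomial}\big(k;\ \gamma_jv_j/T(v),\ j\in[n]\big)$\label{line:sample}\;
\Return $u$, where $u_j=T(v)K_j/(k\gamma_j)$\;
\end{algorithm}

Line~\ref{line:sens} computes every sensitivity within a factor of two. Line~\ref{line:program} moves weight onto points that can stand in for others. Line~\ref{line:sample} performs importance sampling on the reweighted data. Replacing $v$ by the all-ones vector would give ordinary sensitivity sampling, the scheme of \cite{BLS}.

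The algorithm does not need to know $m(\PP)$. It also never checks whether a weighted subset is a coreset, which would require comparing two sums of hinge losses. It only compares a single hinge loss with a sum, and this is a convex problem. The unknown optimal coreset enters through Lemma~\ref{lem:reweight}, which passes from single losses to $f$ and $f_v$ at the cost of one factor of $m$ in each direction.

\section{Results}
\label{sec:results}

Our results are theoretical, and we report no experiments. Table~\ref{tab:summary} collects the bounds. By Theorem~\ref{thm:second}(a) with $\eps=1/3$, the distortion $\BigO(m^2)$ in Theorem~\ref{thm:algorithm} cannot be replaced by $m^{1-\eta}$ for any $\eta>0$ unless $\NP=\RP$, even with $n^{1-\eta}$ output points.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Promise & Distortion & Output size & In polynomial time?\\
\hline
$m\le2d=\Theta(n^{1/r})$ & $n^{c}$ & fewer than $n-n^{1-c}$ points & no (Theorem~\ref{thm:main})\\
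$m\le3d$ & $d^{1-\eta}$ & $n^{1-\eta}$ points or bits & no (Theorem~\ref{thm:second}(a),(b))\\
$m\le3d\le3\log^{\kappa'}n$ & $d^{1-\eta}$ & $n/\log^{\kappa'}n$ points & no (Theorem~\ref{thm:second}(c))\\
none & $\BigO(m^2)$ & $\BigO(md\log2m)$ points & yes (Theorem~\ref{thm:algorithm})\\
\hline
\end{tabular}
\caption{Compressing a data set with $m=m(\PP)$. Each negative answer holds under the complexity assumption of the theorem cited.}
\label{tab:summary}
\end{table}

The first construction also has an unconditional consequence. The total sensitivity, which governs the sample size in \cite{BLS,TBFR}, can be almost as large as possible on data that have a tiny coreset.

\begin{corollary}
For every integer $r\ge3$ there are explicit data sets with $d=\Theta(n^{1/r})$ that have an $o(1)$-coreset of size $2d$, although all but $o(n)$ of their points have sensitivity $1-o(1)$.
\end{corollary}
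\begin{proof}
Take $\PP(G_0,G_1)$ with both graphs complete. Lemma~\ref{lem:small} gives the coreset. The vector $w^\ii$ from Lemma~\ref{lem:forced} has $\ell_\ii(w^\ii)=1/2$ and $H(w^\ii)\le1/2+1/R+B^5\zeta$. As in Lemma~\ref{lem:large}, at the query $\Lambda w^\ii$ the objective is at most $C\Lambda(H(w^\ii)+1/n)$, while the core point $\ii$ has $h_\ii\ge C\Lambda/2$. So every core point has sensitivity $1-\BigO(1/R)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

A training set can be almost entirely redundant while no efficient algorithm can discard a constant fraction of it. Assumptions such as those of \cite{BLS} therefore do two jobs: they make a small coreset exist, and they make it possible to find one. Existence alone still suffices for an approximation factor polynomial in the size of the best coreset, and a polynomial factor is necessary. These results concern coresets that are valid for all classifiers. They place no limit on minimizing a single SVM objective, which takes polynomial time.

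Two questions remain open. The best distortion achievable with $(md)^{\BigO(1)}$ points is known here only up to its exponent, which lies between $1$ and $2$. Also, Theorem~\ref{thm:main} uses a polynomially large $C$. For $C=1$ and data in the unit ball, we rule out size $n/\log^{\kappa'}n$ but not size $n/2$.

\end{document}
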